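# Distributed Gaussian Process Regression with Centralized Accuracy, Constant Delay and One Bit per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents observes a latent function through streams of noisy samples. Yuan and Zhu showed that limited communication improves the error of nearest-neighbor Gaussian process regression (GPR) in the sense of Pareto, in the steady state and on special networks. We give a deterministic algorithm whose Pareto guarantee holds at every time, against full local GPR, for arbitrary inputs and on every periodically strongly connected network. Moreover, the mean squared error of every agent at every test point is at most $1+\epsilon$ times that of centralized full GPR delayed by $\tau$ rounds. The delay does not grow with time, even if each link carries one bit per round. We also determine the cost of this guarantee. On every undirected graph with $n$ agents and edge connectivity $\kappa$, once $\tau$ is large enough, $\Gamma(n\tau)/\kappa$ bits per link in each $\tau$ rounds are necessary and sufficient up to logarithmic factors. Here $\Gamma$ is the maximum effective dimension of the kernel.

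## I. INTRODUCTION

Teams of robots and sensors often have to estimate a common field while measurements keep arriving. Gaussian process regression (GPR) [2] suits this task because it reports an uncertainty with each prediction. However, its cost is cubic in the number of samples, and a link of fixed capacity cannot relay the raw data of a large team.

Yuan and Zhu [1] address both limitations with an algorithm called LiDGPR. It combines nearest-neighbor GPR at each agent with consensus on predictions over a fixed set of points. Their Theorem IV.3 shows that this never increases the reported variance. Their Theorem IV.8 shows that it does not increase the mean squared error, and that it lowers the error of agents with above-average noise. The latter statement concerns the limit $t\to\infty$. It requires every agent to sample densely, the prior variance to be large, and the products of the consensus matrices to be constant, as on a complete graph with uniform weights. The baseline is an inconsistent estimator, and no comparison with centralized GPR is proved.

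Other decentralized methods aggregate local experts [3], [4]. In particular, [4] bounds the asymptotic distance to the centralized product of experts, which is itself an approximation of the posterior. Consensus on the statistics of a finite-dimensional model is analyzed in [5] for independent inputs with a known density, and recursive versions appear in [6], [7]. For a single learner, there are now minimax rates for GPR with a growing number of neighbors [8], guarantees for sparse variational posteriors [9], [10], and multiplicative approximations of the posterior variance [11].

The closest results on communication use summaries whose size is governed by the effective dimension. They include mergeable kernel dictionaries [12], deterministic coresets for ridge regression [13], distilled datasets [14], and server-based kernel bandit algorithms [15], [16]. Minimax rates under bit constraints are known for batch regression [17], [18]. These works control matrix approximations, training objectives, regret or integrated risk. We know of no earlier result that keeps the pointwise error within $1+\epsilon$ of the exact posterior on an unending stream, with bandwidth and delay both bounded independently of time.

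**Contribution statement.** We propose Multiscale Distributed GPR (MuDGPR) and prove the following.

- At every time and test point, the reported variance of each agent bounds its actual error and is at most the error of its local GPR. It is also at most $1+\epsilon$ times the centralized posterior variance of $\tau$ rounds earlier. One bit per round suffices for a constant $\tau$ (Theorem IV.1).
- A lower bound for all algorithms (Theorem IV.3) shows that the tradeoff between bits and delay is optimal up to logarithmic factors. This holds for every fixed network, and uniformly over undirected graphs (Corollary IV.4).

The construction uses several known ideas: deterministic spectral sparsification [19], [20], undersmoothing of local estimates [21], dyadic merging [22] with rebuilding in the background [23], and aggregation over tree packings [24]. We add a notion of summary that certifies the pointwise error and survives splitting, merging and quantization. We also add a timetable that fits infinitely many time scales into a fixed bandwidth.

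*Notations:* The symbol $\|\cdot\|$ denotes a Euclidean, Hilbert or operator norm, and $\preceq$ is the positive semidefinite order. For a scalar random variable, $\|\xi\|_{\mathbb E}\triangleq(\mathbb E\xi^2)^{1/2}$. Logarithms have base 2, and $(s,t]$ denotes the rounds $s+1,\dots,t$. Positive constants $c,C,C_0,\dots$ depend only on the kernel, the input space and the noise bounds, unless stated otherwise.

## II. Problem Statement

*Network model.* The agents $\mathcal V=\{1,\dots,n\}$, $n\ge2$, communicate in round $t$ over a directed graph $(\mathcal V,\mathcal E(t))$.

**Assumption II.1** (Periodic strong connectivity). For some $b\ge1$, the union of the graphs of any $b$ consecutive rounds is strongly connected. ∎

In each round an agent samples, sends, receives and then predicts. A link carries at most one word of $B\ge1$ bits per round. Transmissions follow a timetable fixed in advance, so silence conveys nothing. Local arithmetic is exact. We treat two models.

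- **Model A.** The graphs are arbitrary subject to Assumption II.1. An agent knows $n$, $b$ and its own index. It sends the same word to whoever hears it.
- **Model B.** The graph is fixed, undirected and known, and different links may carry different words. We are given $\kappa$ spanning trees of diameter at most $h$, with each edge in at most two of them.

In Model B, a breadth-first tree gives $\kappa=1$ and $h=2D$, where $D$ is the diameter. One may also take $\kappa$ equal to the edge connectivity and $h=n$. Indeed, by Edmonds' theorem [25], a $\kappa$-arc-connected digraph has $\kappa$ arc-disjoint spanning arborescences with any given root. Apply this after replacing each edge by two opposite arcs.

*Observation model.* In round $t\ge1$, agent $i$ obtains
$$y^{[i]}(t)=\eta(z^{[i]}(t))+e^{[i]}(t),\qquad e^{[i]}(t)\sim\mathcal N\big(0,(\sigma_e^{[i]})^2\big).$$
The noises are independent of each other and of $\eta$. Agent $i$ knows $\sigma_e^{[i]}$ and common bounds $0<\sigma_{\min}\le\sigma_e^{[i]}\le\sigma_{\max}$. The inputs are arbitrary deterministic points of a compact set $\mathcal Z\subset\mathbb R^d$, revealed online. Random inputs that are independent of $\eta$ and the noises are covered by conditioning. Let $\mathcal D^{[i]}(t)$ be the data of agent $i$ up to round $t$, and let $\mathcal D(t)\triangleq\bigcup_i\mathcal D^{[i]}(t)$. These sets are empty for $t\le0$.

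**Assumption II.2.** We have $\eta\sim\mathcal{GP}(0,k)$ for a known kernel $k\not\equiv0$. For some $c_k>0$ and $\alpha\in(0,1]$,
$$\|\eta(z)-\eta(z')\|_{\mathbb E}\le c_k\|z-z'\|^\alpha\qquad\text{for all }z,z'\in\mathcal Z.\qquad∎$$

We write $\sigma_f^2\triangleq\max_z k(z,z)$.

**Remark II.3.** Theorem IV.8 of [1] assumes a Gaussian process with Lipschitz paths. This implies Assumption II.2 with $\alpha=1$. To see it, choose $a$ such that the Lipschitz constant is at most $a$ with probability at least $1/2$. Each difference quotient is then a centered Gaussian that lies in $[-a,a]$ with probability at least $1/2$, so its standard deviation is at most $2a$. ∎

*Problem statement.* Let $\mu_{z|\mathcal D}$ and $\sigma^2_{z|\mathcal D}$ be the posterior mean and variance of $\eta(z)$ given a dataset $\mathcal D$. No predictor based on $\mathcal D$ has mean squared error below $\sigma^2_{z|\mathcal D}$. Given $\epsilon\in(0,1]$ and an integer delay $\tau\ge1$, we seek predictions $\tilde\mu^{[i]}_z(t)$ such that
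$$\mathbb E\big(\tilde\mu^{[i]}_z(t)-\eta(z)\big)^2\le(1+\epsilon)\,\sigma^2_{z|\mathcal D(t-\tau)}\quad\text{for all }i,t,z\text{ and all inputs.}\tag{1}$$
In addition, no agent should ever do worse than it would alone.

## III. Preliminaries

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and let $\phi(z)\triangleq k(z,\cdot)$. Then
$$\Big\|\sum_j a_j\eta(z_j)\Big\|_{\mathbb E}=\Big\|\sum_ja_j\phi(z_j)\Big\|.\tag{2}$$

A *record* $(z,w,Y)$ consists of an input, a weight $w\ge0$ and a real response. A sample $(z,y)$ with noise variance $\sigma^2$ is identified with the record $(z,\sigma^{-2},y/\sigma)$. For a finite list $\mathcal S=((z_j,w_j,Y_j))_j$ and $f\in\mathcal H$, define
$$w(\mathcal S)\triangleq\sum_jw_j,\quad Y_{\mathcal S}\triangleq(Y_j)_j,\quad X_{\mathcal S}f\triangleq(\sqrt{w_j}f(z_j))_j,\quad\Lambda_{\mathcal S}\triangleq X_{\mathcal S}^*X_{\mathcal S}.$$
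We also write $X_{\mathcal S}\eta\triangleq(\sqrt{w_j}\eta(z_j))_j$. GPR on the list returns
$$\mu_{z|\mathcal S}\triangleq\langle\phi(z),(\Lambda_{\mathcal S}+I)^{-1}X_{\mathcal S}^*Y_{\mathcal S}\rangle,\qquad\sigma^2_{z|\mathcal S}\triangleq\langle\phi(z),(\Lambda_{\mathcal S}+I)^{-1}\phi(z)\rangle.\tag{3}$$
For raw samples these are the posterior mean and variance. All such expressions can be evaluated with Gram matrices.

The *maximum effective dimension* is
$$\Gamma(N)\triangleq\sup\big\{\operatorname{tr}\Lambda_{\mathcal S}(\Lambda_{\mathcal S}+I)^{-1}:w(\mathcal S)\le N\big\}.$$
See [26] for a recent study of quantities of this type. Lemma V.1 below shows that $\Gamma(N)\le CN^\theta$ for $N\ge1$, where $\theta\triangleq d/(d+2\alpha)<1$.

We use the following extension of the sparsification theorem of [19].

**Theorem III.1** (Cohen, Nelson and Woodruff [20, Eq. (4) and Section 4]). Let $A$ be a matrix, $r\ge1$ and $a\in(0,1/2)$. A deterministic polynomial-time algorithm finds a diagonal matrix $\Pi$ with $O(r/a^2)$ nonzero entries such that
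$$\|(\Pi A)^T(\Pi A)-A^TA\|\le a\big(\|A\|^2+\|A\|_F^2/r\big).\qquad∎$$

## IV. Multiscale distributed GPR

MuDGPR keeps the three-part architecture of [1] but changes what is communicated. Repeatedly sending a summary of the whole history would take longer and longer. Sending only summaries of short time blocks would let their errors accumulate. We therefore summarize the stream at all dyadic time scales at once. Short blocks arrive quickly and are later superseded by long ones, which are cheap per round because $\Gamma$ is sublinear.

> **Algorithm 1: MuDGPR at agent $i$ in round $t$**
> 1. Take the new sample.
> 2. Compute the local prediction (agent-based GPR).
> 3. Update the open blocks and exchange the scheduled words (distributed GPR).
> 4. Combine the delivered lists with the local results (fused GPR).

### A. Agent-based GPR

Agent $i$ applies (3) to a subset of $\mathcal D^{[i]}(t)$ and obtains $\check\mu^{[i]}_z(t)$ and $\check\sigma^{[i]}_z(t)^2$. The subset may depend on $z$ and on the inputs, but not on the outputs. Thus $\check\sigma^{[i]}_z(t)^2$ is the mean squared error of $\check\mu^{[i]}_z(t)$. Choosing the nearest sample gives the baseline of [1]. Choosing all samples gives the best possible local predictor.

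### B. Distributed GPR

Let $T\triangleq\lfloor\tau/2\rfloor$ and $T_l\triangleq2^{l-1}T$. The *blocks of level* $l\ge1$ are the intervals $(jT_l,(j+1)T_l]$ with $j\ge1$. The interval $(0,T]$ is one more block of level 1. The samples of a block are compressed into one list, which reaches all agents within $T_l$ rounds after the block ends.

The basic operation is Algorithm 2. Its parameters $\delta,W,m,\omega,\mathcal Z_\omega$ depend on the level and are specified in Section IV-D.

> **Algorithm 2: Reduce$(\mathcal S)$**
> 1. If $\mathcal S$ is empty, return it. Otherwise set $\lambda=\delta^2w(\mathcal S)/W$.
> 2. Find new weights $\hat w_j\ge0$, at most $m$ of them nonzero, whose operator $\hat\Lambda$ satisfies (see Lemma V.2)
> $$\sum_j\hat w_j\le w(\mathcal S),\qquad(1-\delta)\Lambda_{\mathcal S}-\lambda I\preceq\hat\Lambda\preceq\Lambda_{\mathcal S}+\lambda I.\tag{4}$$
> 3. Compute $f=(\Lambda_{\mathcal S}+\lambda I)^{-1}X_{\mathcal S}^*Y_{\mathcal S}$ and set $\hat Y_j=\sqrt{\hat w_j}f(z_j)$.
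> 4. Move each $z_j$ to some $z_j'\in\mathcal Z_\omega$ with $\|\phi(z_j)-\phi(z_j')\|^2\le\omega$. Clip $\hat Y_j$ to $[-1/\omega,1/\omega]$. Round weights and responses toward zero to multiples of $\omega$.
> 5. Delete the records of weight zero and return the rest.

The function $f$ is the GPR mean under the inflated prior $k/\lambda$. The agents therefore exchange undersmoothed predictions at points adapted to the inputs. Each block is processed as follows.

*Step 1: Local merging.* Each agent applies Reduce to each of its samples in the block. It then joins consecutive lists in pairs and reduces each union, leaving an unpaired last list unchanged. After $\lceil\log T_l\rceil$ such stages one list remains. This is done online, in the manner of a binary counter.

*Step 2: Network merging.* Initially every agent is a *holder* of one list. In each stage, one holder is set aside if their number is odd. At least half of the others become *senders* and the rest become *receivers*. Each sender passes each of its records to exactly one receiver and ceases to be a holder. Each receiver reduces the union of its own and the received records. After at most $\lceil\log n\rceil$ stages a single holder remains, and it broadcasts its list. Lemma V.6 gives the roles and routes, which do not depend on the data.

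*Timetable.* A *frame* consists of $F$ consecutive rounds, where $F=(n-1)b$ in Model A and $F=1$ in Model B. A frame starts every $RF$ rounds, and the links are idle between frames. Put
$$q_l\triangleq2\cdot4^{\lfloor\log l\rfloor}\le2l^2,\qquad\text{so that}\qquad\sum_{l\ge1}1/q_l=1.$$
Level $l$ owns the frames whose index lies in one residue class modulo $q_l$. The classes are chosen greedily to be disjoint. This is possible because the earlier classes are unions of classes modulo $q_l$ and have total density below one.

### C. Fused GPR

Let $s(t)\triangleq\max\{0,\,T(\lfloor t/T\rfloor-1)\}$, so that $s(t)\ge t-\tau$. Lemma V.8 partitions $(0,s(t)]$ into blocks delivered by round $t$, at most four per level. Let $\mathcal S^{[i]}(t)$ be the union of their lists and the raw samples of agent $i$ from $(s(t),t]$. The agent outputs
$$\big(\tilde\mu^{[i]}_z(t),\tilde\sigma^{[i]}_z(t)^2\big)\triangleq\Big(\mu_{z|\mathcal S^{[i]}(t)},\ (1+\epsilon/5)^2\sigma^2_{z|\mathcal S^{[i]}(t)}\Big)\tag{5}$$
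if this variance is below $\check\sigma^{[i]}_z(t)^2$. Otherwise it outputs the agent-based pair. Gating the fusion by a comparison of variances follows [1].

### D. Choice of the parameters

At level $l$, set
$$N_l\triangleq nT_l,\qquad H_l\triangleq1+\lceil\log T_l\rceil+\lceil\log n\rceil,\qquad\delta_l\triangleq\frac{\epsilon}{45\,lH_l}.$$
Dropping the index $l$, set
$$W\triangleq\frac N{\sigma_{\min}^2},\qquad m\triangleq\Big\lceil\frac{C_0}{\delta^2}\Big(1+\Gamma\Big(\frac W{\delta^2}\Big)\Big)\Big\rceil,\qquad\frac1\omega\triangleq\Big\lceil\frac{2N(1+\sigma_f^2)(1+\sigma_{\min}^{-2})}{\delta^3}\Big\rceil,$$
where $C_0$ comes from Lemma V.2. By Assumption II.2, a set $\mathcal Z_\omega\subset\mathcal Z$ of at most $C\omega^{-d/(2\alpha)}$ points suffices in Line 4. A rounded record of weight at most $W$ therefore has a code of fixed length $p\le C\log(N/\delta)$ bits.

The number of frames allotted to a block of level $l$ is
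$$J_l\triangleq\begin{cases}n\lceil m_lp_l/B\rceil&\text{in Model A},\\[2pt]2(\lceil\log n\rceil+1)\big(h+\big\lceil\lceil2m_l/\kappa\rceil p_l/B\big\rceil\big)&\text{in Model B}.\end{cases}$$
Finally, $R$ is the largest integer such that
$$(J_l+1)\,q_lRF\le T_l\qquad\text{for all }l\ge1.\tag{6}$$

### E. Performance guarantee

The network enters the guarantee through
$$Q(N)\triangleq\begin{cases}n^2b\,\big(1+\Gamma(N)/B\big)&\text{in Model A},\\ h+\Gamma(N)/(\kappa B)&\text{in Model B}.\end{cases}$$
Let $\Psi\triangleq C_1\epsilon^{-4}\log^{12}(n\tau/\epsilon)$, where $C_1$ is a sufficiently large constant.

**Theorem IV.1** (Uncertainty reduction and accuracy improvement). Suppose Assumptions II.1 and II.2 hold and
$$\tau\ge\Psi\,Q(n\tau).\tag{7}$$

**Part I:** MuDGPR is well defined, and it communicates in at most $\Psi Q(n\tau)$ of any $\tau$ consecutive rounds.

**Part II:** For all inputs, $i\in\mathcal V$, $t\ge1$ and $z\in\mathcal Z$,
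$$\sigma^2_{z|\mathcal D_+}\le\mathbb E\big(\tilde\mu^{[i]}_z(t)-\eta(z)\big)^2\le\tilde\sigma^{[i]}_z(t)^2\le\min\Big\{\check\sigma^{[i]}_z(t)^2,\ (1+\epsilon)\sigma^2_{z|\mathcal D_+}\Big\},\tag{8}$$
where $\mathcal D_+\triangleq\mathcal D(s(t))\cup\mathcal D^{[i]}(t)\supseteq\mathcal D(t-\tau)$. In particular, (1) holds. ∎

Condition (7) does not involve $t$. Since $\Gamma(N)\le CN^\theta$ with $\theta<1$, it holds for all sufficiently large $\tau$, even when $B=1$.

**Corollary IV.2.** Under the conditions of Theorem IV.1, suppose that $M\ge1$ samples of $\mathcal D(t-\tau)$ have inputs within distance $r$ of $z$. Then every agent satisfies
$$\mathbb E\big(\tilde\mu^{[i]}_z(t)-\eta(z)\big)^2\le(1+\epsilon)\big(c_k^2r^{2\alpha}+\sigma_{\max}^2/M\big).$$
Hence all errors at $z$ tend to zero if the network as a whole samples every neighborhood of $z$ infinitely often. ∎

The converse below applies even to randomized algorithms that know the inputs and graphs in advance.

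**Theorem IV.3** (Necessary communication). Suppose Assumption II.2 holds. Fix $\rho\ge1$, a time $t\ge2\tau$, a nonempty set $\mathcal U\subset\mathcal V$ and an agent $i\notin\mathcal U$. Suppose that, for all inputs and all $z$, the mean squared error of agent $i$ in round $t$ is at most $\rho\,\sigma^2_{z|\mathcal D(t-\tau)}$. Then the number $N_{\rm bit}$ of bits passing from $\mathcal U$ to $\mathcal V\setminus\mathcal U$ during $(t-2\tau,t]$ satisfies
$$N_{\rm bit}\ge\frac12\,\Gamma\Big(\frac{|\mathcal U|\tau}{8\rho\sigma_{\max}^2+\sigma_f^2}\Big)-\frac32.\qquad∎$$

Define the *load* of an algorithm as the largest number of bits carried by a link in $\tau$ consecutive rounds. Let $\mathrm{Load}(\tau)$ be the least load of an algorithm that satisfies (1), with any word length $B$.

**Corollary IV.4.** Suppose Assumptions II.1 and II.2 hold.

(a) In Model A, if $\tau\ge2\Psi n^2b$ and $\Gamma(n\tau)\ge C$, then
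$$c\,\Gamma(n\tau)/n\le\mathrm{Load}(\tau)\le4\Psi n^2b\,\Gamma(n\tau).$$

(b) In Model B, on any graph of edge connectivity $\kappa$, if $\tau\ge2\Psi n$ and $\Gamma(n\tau)\ge C\kappa n$, then
$$c\,\Gamma(n\tau)/\kappa\le\mathrm{Load}(\tau)\le4\Psi\,\Gamma(n\tau)/\kappa.\qquad∎$$

### F. Discussion

*Comparison with LiDGPR.* Inequality (8) gives both Pareto statements of [1] for the new algorithm, and it holds under weaker hypotheses than their Theorem IV.8.

| | Theorem IV.8, Part II of [1] | Theorem IV.1 |
|---|---|---|
| Time | $t\to\infty$ | every $t$ |
| Network | Assumption II.1, and doubly stochastic weights with constant products | Assumption II.1 |
| Inputs | dense for each agent | arbitrary |
| Prior | isotropic and monotone kernel, large $\sigma_f^2$, Lipschitz paths | Assumption II.2 |
| Pareto baseline | nearest-neighbor GPR | any local GPR, including the full one |
| Centralized GPR | no comparison | factor $1+\epsilon$ at constant delay |
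| Message per round | three reals per shared point | one bit suffices |

The fusion weight of LiDGPR is zero for the least noisy agent, and hence for all agents when the noise levels coincide. Under (8), every agent gains whenever the pooled data are more informative by a factor exceeding $1+\epsilon$. The reported variance is also within a factor $1+\epsilon$ of the actual error.

*Complexities.* Fix the network, $\tau$ and $\epsilon$. By round $t$ only $O(\log t)$ levels have started. For each, an agent keeps $O(\log t)$ lists of $O(\Gamma(t)\log^8t)$ records, by (11) below. Distributed and fused GPR thus store $O(\Gamma(t)\log^{10}t)$ records, which is sublinear in $t$. Apart from locating points of $\mathcal Z_\omega$, which on a cube is coordinate rounding, the work per round and per test point is polynomial in this number.

*Limitations.* For rough kernels this work can exceed that of the nearest-neighbor search in [1]. The factor $\Psi$ is large and has not been optimized. In Model A, the two bounds of Corollary IV.4 differ by a polynomial in $n$ and $b$. Inputs chosen from past outputs are not covered.

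## V. Proofs

We begin with the properties of $\Gamma$ used in both theorems.

**Lemma V.1.**

(a) $\Gamma$ is nondecreasing, $\Gamma(1)>0$, and $\Gamma(xN)\le x\Gamma(N)$ for $x\ge1$.

(b) If every $\phi(z)$ lies within squared distance $v$ of a subspace of dimension at most $r$, then $\Gamma(N)\le r+Nv$.

(c) $\Gamma(N)\le CN^\theta$ for $N\ge1$.

**Proof:** Monotonicity is clear, and positivity follows from $k\not\equiv0$. The last claim of (a) follows by applying $xu/(1+xu)\le xu/(1+u)$ to each eigenvalue $u$.

For (b), let $P$ project onto the subspace. The operator $\Lambda(\Lambda+I)^{-1}$ is dominated by both $I$ and $\Lambda$. Its trace is therefore at most $\operatorname{tr}P+\operatorname{tr}(I-P)\Lambda(I-P)\le r+Nv$.

For (c), Assumption II.2 gives, for $v\le1$, a set of at most $Cv^{-d/(2\alpha)}$ points whose features approximate every $\phi(z)$ within squared distance $v$. Apply (b) with $v=N^{\theta-1}$. ∎

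### A. Proof of Theorem IV.1

We analyze in turn the reduction, the delivery of the lists, and the fusion.

#### 1) Analysis of the reduction

**Lemma V.2.** For an absolute constant $C_0$, the weights in Line 2 of Algorithm 2 exist. They can be computed deterministically from the inputs and weights of $\mathcal S$.

**Proof:** Write $\Lambda=\Lambda_{\mathcal S}$. We work in the span of the $\phi(z_j)$, since (4) is trivial on its orthogonal complement. Let $A$ have the rows
$$\sqrt{w_j}\,\big((\Lambda+\lambda I)^{-1/2}\phi(z_j),\ w(\mathcal S)^{-1/2}\big).$$
The diagonal blocks of $A^TA$ are $\Lambda(\Lambda+\lambda I)^{-1}$ and $1$, so $\|A\|^2\le2$. The weights $w_j/\lambda$ sum to $W/\delta^2$, so $\|A\|_F^2\le r\triangleq1+\Gamma(W/\delta^2)$.

Theorem III.1 with $a=\delta/6$ gives a matrix $\Pi$ with at most $C_0r/\delta^2$ nonzero entries and error at most $\delta/2$. Let $\Lambda_\Pi$ be the operator of the weights $\Pi_{jj}^2w_j$. The two diagonal blocks of the error give
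$$-\tfrac\delta2(\Lambda+\lambda I)\preceq\Lambda_\Pi-\Lambda\preceq\tfrac\delta2(\Lambda+\lambda I),\qquad\sum_j\Pi_{jj}^2w_j\le(1+\tfrac\delta2)w(\mathcal S).$$
Take $\hat w_j=\Pi_{jj}^2w_j/(1+\delta/2)$. Then (4) follows from $(1-\delta/2)/(1+\delta/2)\ge1-\delta$. ∎

The next definition describes what is preserved during compression. For a raw dataset $\mathcal D$, let $e_{\mathcal D}\triangleq Y_{\mathcal D}-X_{\mathcal D}\eta$. This is a standard Gaussian vector independent of $\eta$.

**Definition V.3.** Let $\beta\in[0,1]$. Let $\mathcal S$ be a list whose inputs and weights are deterministic and whose responses are functions of $Y_{\mathcal D}$. It is a *$\beta$-summary* of $\mathcal D$ if

1. $\Lambda_{\mathcal S}\succeq(1-\beta)\Lambda_{\mathcal D}-\beta^2I$, and
2. $Y_{\mathcal S}=X_{\mathcal S}\eta+Me_{\mathcal D}+\xi$, where $M$ is deterministic, $\|M\|\le1$, and $\|a^T\xi\|_{\mathbb E}\le\beta\|a\|$ for all deterministic vectors $a$. ∎

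The vector $\xi$ need not be Gaussian or independent of anything. A raw dataset is a $0$-summary of itself. A $\beta$-summary is also a $\beta'$-summary for $\beta\le\beta'\le1$.

**Lemma V.4** (Union). Let $\mathcal S_j$ be $\beta_j$-summaries of disjoint datasets $\mathcal D_j$, and suppose $\beta^2\triangleq\sum_j\beta_j^2\le1$. Then $\bigcup_j\mathcal S_j$ is a $\beta$-summary of $\bigcup_j\mathcal D_j$.

**Proof:** Property 1 follows by summation, since $\beta_j\le\beta$. For property 2, take $M$ block diagonal and note that $\|\sum_ja_j^T\xi_j\|_{\mathbb E}\le\sum_j\beta_j\|a_j\|\le\beta\|a\|$. ∎

Fix a block with dataset $\mathcal D$ and parameters $N,\delta$. A *sweep* of a list selects disjoint groups of records without reference to the responses. It replaces each group by its reduction and leaves the other records unchanged. Call a list *admissible* if it has at most $N$ records, $w(\mathcal S)\le W$, and $\|Y_{\mathcal S}\|\le\|Y_{\mathcal D}\|$ for every outcome. The list $\mathcal D$ is admissible.

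**Proposition V.5** (Stability). If $\beta+3\delta\le1$, a sweep turns an admissible $\beta$-summary of $\mathcal D$ into an admissible $(\beta+3\delta)$-summary of $\mathcal D$.

The loss does not depend on the number of groups, and the groups may be correlated. This allows a sender to split its list among several receivers.

**Proof:** Outline: we treat Lines 2 and 3, then Line 4, and then combine the errors. Write $X,\Lambda,Y$ for the original list. Hats denote quantities after Line 3 and primes those after Line 4. New inputs and weights depend only on old inputs and weights, so they are deterministic.

First, index the groups by $g$. Line 1 gives $\sum_g\lambda_g\le\delta^2$. Summing (4), we get
$$\hat\Lambda\succeq(1-\delta)\Lambda-\delta^2I.\tag{9}$$
Line 3 reads $\hat Y_g=G_gY_g$, where
$$G_g=\big[\hat X_g(\Lambda_g+\lambda_gI)^{-1/2}\big]\big[(\Lambda_g+\lambda_gI)^{-1/2}X_g^*\big].$$
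Both factors have norm at most one, the first by (4). Moreover,
$$G_gX_g-\hat X_g=-\lambda_g\hat X_g(\Lambda_g+\lambda_gI)^{-1},$$
which has norm at most $\sqrt{\lambda_g}$. Let $G$ be block diagonal, with blocks $G_g$ and the identity on untouched records. Then
$$\hat Y=GY,\qquad\|G\|\le1,\qquad\|GX-\hat X\|^2\le\sum_g\lambda_g\le\delta^2.$$

Second, consider Line 4. We have $(\sqrt{\hat w_j}-\sqrt{w_j'})^2\le\hat w_j-w_j'\le\omega$. Bounding the operator norm by the Hilbert–Schmidt norm gives
$$\|\hat X-X'\|^2\le\sum_j\big\|\sqrt{\hat w_j}\phi(z_j)-\sqrt{w_j'}\phi(z_j')\big\|^2\le2W\omega+2N\sigma_f^2\omega\le\delta^3.$$
The inequality $\|u+v\|^2\le\|u\|^2/(1-\delta)+\|v\|^2/\delta$ then yields
$$\Lambda'\succeq(1-\delta)\hat\Lambda-\delta^2I.\tag{10}$$
A response with $|\hat Y_j|\le1/\omega$ changes by at most $\omega$. Any other response changes by at most $|\hat Y_j|\le\omega\hat Y_j^2$. Also $\|Y'\|\le\|\hat Y\|\le\|Y_{\mathcal D}\|$. Since $Y_{\mathcal D}$ is a centered Gaussian vector,
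$$\mathbb E\|Y_{\mathcal D}\|^4\le3\big(\mathbb E\|Y_{\mathcal D}\|^2\big)^2\le3N^2(1+\sigma_f^2/\sigma_{\min}^2)^2.$$
The choice of $\omega$ therefore gives
$$\mathbb E\|Y'-\hat Y\|^2\le\omega^2\big(N+\mathbb E\|Y_{\mathcal D}\|^4\big)\le\delta^2.$$

Finally, (9) and (10) give
$$\Lambda'\succeq(1-\delta)^2(1-\beta)\Lambda_{\mathcal D}-(\beta^2+2\delta^2)I,$$
which implies property 1 with $\beta+3\delta$. For property 2, write $Y'=X'\eta+GMe_{\mathcal D}+\xi'$, where
$$\xi'=G\xi+(GX-\hat X)\eta+(\hat X-X')\eta+(Y'-\hat Y).$$
We have $\|GM\|\le1$. By (2) and the bounds above,
$$\|a^T\xi'\|_{\mathbb E}\le(\beta+\delta+\delta^{3/2}+\delta)\|a\|\le(\beta+3\delta)\|a\|.$$
Line 5 applies a coordinate projection and does not change $\Lambda'$, so it preserves both properties. The number of records, the total weight and the norm of the responses never increase. Hence the new list is admissible. ∎

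#### 2) Analysis of distributed GPR

**Lemma V.6.** For a block of level $l$, Step 2 can be carried out in $J_l$ frames.

**Proof:** We pad messages to their maximal length with records of weight zero, which are discarded on receipt.

*Model A.* One agent can broadcast a word in one frame. All other agents start with the zero word. In each round, everyone sends its current word and replaces it by the bitwise OR with the words received. By Assumption II.1, at least one more agent acquires the word in every $b$ rounds until all have it. A list thus takes $\lceil mp/B\rceil$ frames. In each stage we pair the holders by index and serve the pairs in turn. There are $n-1$ transfers in total and one final broadcast.

*Model B.* Let $\mathcal A$ be the even set of holders that take part in a stage. In each of the $\kappa$ trees, pair the members of $\mathcal A$ so that the total length of the connecting paths is minimal. These paths are edge-disjoint, by a standard exchange argument: if two share an edge, pairing the endpoints on each side of that edge shortens the total.

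The $\kappa$ pairings form a loopless $\kappa$-regular multigraph on $\mathcal A$. Take a cut of it that cannot be enlarged by moving one vertex. Every vertex then has at least $\kappa/2$ edges across the cut. Let the larger side be the senders. Each sender splits its list into packets of at most $\lceil2m/\kappa\rceil$ records, one for each of its crossing edges. It sends each packet along the corresponding tree path.

A link lies on at most two of these paths and serves them in alternate frames. With pipelining, packets of $x$ words arrive within $2(h+x)$ frames. For the final broadcast, the last holder splits its list into $\kappa$ packets and sends one down each tree, which obeys the same bound. There are at most $\lceil\log n\rceil+1$ such phases. ∎

**Proposition V.7** (All levels fit). Let $T_*\triangleq\Psi Q(n\tau)/7$. If $C_1$ is large enough, then
$$(J_l+1)q_lF\le2^{l-1}T_*\qquad\text{for all }l\ge1.$$

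**Proof:** Put $L\triangleq\log(n\tau/\epsilon)\ge1$. We have $N_l\le2^ln\tau$ and $H_l\le C(L+l)$. Hence $\delta_l^{-1}\le C(L+l)^2/\epsilon$ and $p_l\le C(L+l)$. Lemma V.1(a) gives
$$m_l\le C\delta_l^{-4}\Gamma(N_l)\le C\epsilon^{-4}(L+l)^8\,\Gamma(2^ln\tau).\tag{11}$$
In both models it follows that $(J_l+1)F\le C\epsilon^{-4}(L+l)^{10}Q(2^ln\tau)$. Since $q_l\le2l^2$, it remains to show that
$$2^{-l}(L+l)^{12}\,Q(2^ln\tau)\le CL^{12}Q(n\tau).\tag{12}$$

If $l\le2L/(1-\theta)$, then (12) follows from $Q(2^ln\tau)\le2^lQ(n\tau)$.

If $l>2L/(1-\theta)$, then Lemma V.1(a) and (c) give
$$\frac{Q(2^ln\tau)}{Q(n\tau)}\le\frac{\Gamma(2^ln\tau)}{\Gamma(n\tau)}\le C2^{\theta(l+L)}\le C2^{(1+\theta)l/2}.$$
The left side of (12) is then at most $C(2l)^{12}2^{-(1-\theta)l/2}Q(n\tau)\le CQ(n\tau)$. ∎

**Proof of Theorem IV.1 Part I:** For $C_1$ large we have $T_*\ge F$. By (7), $\tau\ge7T_*$, so $T\ge\tau/3\ge T_*$. Proposition V.7 and (6) give
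$$R\ge\lfloor T/T_*\rfloor\ge\max\{1,\ \tau/(6T_*)\}.$$
Frames of level $l$ start every $q_lRF$ rounds. By (6), any $T_l$ consecutive rounds contain $J_l$ complete frames of that level. By Lemma V.6, each block is delivered in the $T_l$ rounds after its end. These delivery intervals are disjoint for different blocks of one level, so no frame is claimed twice.

Finally, any $\tau$ consecutive rounds contain at most
$$F\lceil\tau/(RF)\rceil\le\tau/R+F\le7T_*=\Psi Q(n\tau)$$
rounds that belong to frames. ∎

**Lemma V.8.** The interval $(0,s(t)]$ has a partition into blocks delivered by round $t$, with at most four blocks per level.

**Proof:** If $t<2T$, the interval is empty. Otherwise choose $K\ge2$ with $T_K\le t<2T_K$. For $l\le K$ let $s_l\triangleq T_l(\lfloor t/T_l\rfloor-1)$. Then $s_1=s(t)$, $s_K=0$, and
$$s_l-s_{l+1}=T_l\big(1+(\lfloor t/T_l\rfloor\bmod2)\big)\qquad\text{for }l<K.$$
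Thus $(s_{l+1},s_l]$ consists of one or two intervals of the form $(jT_l,(j+1)T_l]$. Those that are blocks are delivered by round $s_l+T_l\le t$.

The only interval with $j=0$ is $(0,T_{K-1}]$. Split it into $(0,T_1]$ and the blocks $(T_l,2T_l]$ for $1\le l\le K-2$. These are delivered by round $T_K\le t$, and they add at most two blocks to any level. ∎

#### 3) Analysis of fused GPR

**Lemma V.9.** If $\mathcal S$ is a $\beta$-summary of $\mathcal D$ with $\beta<1$, then for all $z$,
$$\mathbb E\big(\mu_{z|\mathcal S}-\eta(z)\big)^2\le(1+\beta)^2\sigma^2_{z|\mathcal S}\le\frac{(1+\beta)^2}{1-\beta}\,\sigma^2_{z|\mathcal D}.$$

**Proof:** Let $g\triangleq(\Lambda_{\mathcal S}+I)^{-1}\phi(z)$ and $a\triangleq X_{\mathcal S}g$. Then
$$\mu_{z|\mathcal S}=a^TY_{\mathcal S},\qquad\phi(z)-X_{\mathcal S}^*a=g,\qquad\|g\|^2+\|a\|^2=\sigma^2_{z|\mathcal S}.$$
By property 2,
$$\eta(z)-\mu_{z|\mathcal S}=\big[\eta(z)-a^TX_{\mathcal S}\eta-a^TMe_{\mathcal D}\big]-a^T\xi.$$
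By (2) and independence, the bracket has second moment $\|g\|^2+\|M^Ta\|^2\le\sigma^2_{z|\mathcal S}$. Also $\|a^T\xi\|_{\mathbb E}\le\beta\|a\|\le\beta\sigma_{z|\mathcal S}$. The triangle inequality gives the first bound.

Property 1 and $\beta^2\le\beta$ give $\Lambda_{\mathcal S}+I\succeq(1-\beta)(\Lambda_{\mathcal D}+I)$. Inverting this gives the second bound. ∎

**Proof of Theorem IV.1 Part II:** Fix a block of level $l$, and regard all of its records in the network as one list. Steps 1 and 2 perform at most $H_l$ sweeps on this list. By Proposition V.5, the delivered list is a summary of the block's data with parameter $3H_l\delta_l=\epsilon/(15l)$.

The blocks of Lemma V.8 and the recent samples of agent $i$ partition $\mathcal D_+$. Since
$$4\sum_{l\ge1}\Big(\frac\epsilon{15l}\Big)^2=\frac{4\pi^2\epsilon^2}{1350}<\Big(\frac\epsilon5\Big)^2,$$
Lemma V.4 shows that $\mathcal S^{[i]}(t)$ is an $(\epsilon/5)$-summary of $\mathcal D_+$.

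For $\epsilon\le1$ we have $(1+\epsilon/5)^2/(1-\epsilon/5)\le1+\epsilon$. By Lemma V.9, the variance in (5) bounds the error of the mean in (5), and it is at most $(1+\epsilon)\sigma^2_{z|\mathcal D_+}$. The agent-based variance equals the agent-based error. The choice between the two pairs depends only on the inputs. This proves the last two inequalities of (8).

The first inequality holds because $\tilde\mu^{[i]}_z(t)$ is a function of the outputs in $\mathcal D_+$. Finally, $\mathcal D_+\supseteq\mathcal D(t-\tau)$ gives (1). ∎

**Proof of Corollary IV.2:** The average of the $M$ outputs predicts $\eta(z)$ with mean squared error at most $c_k^2r^{2\alpha}+\sigma_{\max}^2/M$. This quantity therefore bounds $\sigma^2_{z|\mathcal D(t-\tau)}$, and (1) applies. ∎

### B. Proof of Theorem IV.3

Outline: we select points at which $\eta$ has large joint entropy, let only the agents of $\mathcal U$ observe them, and bound the information that must cross the cut.

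First, we use the greedy points of [27]. Let $u_j$ maximize the distance from $\phi(z)$ to the span of $\phi(u_1),\dots,\phi(u_{j-1})$, and let $v_j$ be the squared distance. Then $\sigma_f^2=v_1\ge v_2\ge\cdots$. By (2), $v_j$ is the variance of $\eta(u_j)$ given $\eta(u_1),\dots,\eta(u_{j-1})$.

Put $N\triangleq|\mathcal U|\tau$ and $N'\triangleq N/(8\rho\sigma_{\max}^2+\sigma_f^2)$. Let $r$ be the largest positive integer with $N'v_r\ge r$, and let $r=0$ if there is none. Lemma V.1(b) gives
$$\Gamma(N')\le r+N'v_{r+1}<2r+1.$$
It therefore suffices to prove $N_{\rm bit}\ge r-1$. We may assume $r\ge2$. Note that $r\le N'\sigma_f^2\le N$.

Second, we choose the inputs. The $N$ samples taken by $\mathcal U$ during $(t-2\tau,t-\tau]$ are spread as evenly as possible over $u_2,\dots,u_r$. Every other sample of every agent is taken at $u_1$. Each of $u_2,\dots,u_r$ receives at least $\lfloor N/r\rfloor\ge N/(2r)$ samples. Averaging them shows that $\sigma^2_{u_j|\mathcal D(t-\tau)}\le2r\sigma_{\max}^2/N$. By hypothesis, the mean squared error of agent $i$ at $u_j$ is then at most
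$$\frac{2\rho r\sigma_{\max}^2}N\le\frac r{4N'}\le\frac{v_r}4\le\frac{v_j}4,\qquad2\le j\le r.$$

Third, let $V\triangleq(\eta(u_2),\dots,\eta(u_r))$. Let $\Omega$ consist of $\eta(u_1)$, the noises of all samples at $u_1$, and all random seeds. Let $\Xi$ be the $N_{\rm bit}$ bits that cross the cut. The states of all agents after round $t-2\tau$ are functions of $\Omega$. So are all later samples outside $\mathcal U$. Hence the predictions of agent $i$ are functions of $(\Omega,\Xi)$.

Write $\mathsf h$ for differential entropy. The chain rule gives
$$\mathsf h(V\mid\Omega)=\frac12\sum_{j=2}^r\log(2\pi ev_j).$$
Given $(\Omega,\Xi)$, subtracting the predictions from $V$ does not change its entropy. Entropy is subadditive, and Gaussians maximize it for a given second moment. Hence
$$\mathsf h(V\mid\Omega,\Xi)\le\frac12\sum_{j=2}^r\log(2\pi ev_j/4).$$
Consequently $N_{\rm bit}\ge I(V;\Xi\mid\Omega)\ge r-1$. ∎

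**Proof of Corollary IV.4:** If (1) holds and $|\mathcal U|\ge n/2$, then Theorem IV.3 with $\rho=2$ and Lemma V.1(a) give
$$N_{\rm bit}\ge c\,\Gamma(n\tau)-3/2.\tag{13}$$
For (a), take $\mathcal U=\mathcal V\setminus\{i\}$, so that $N_{\rm bit}$ is at most $2n$ times the load. For (b), take the larger side of a minimum cut, so that $N_{\rm bit}$ is at most $2\kappa$ times the load. This proves the lower bounds.

By Theorem IV.1, MuDGPR has load at most $B\Psi Q(n\tau)$. For (a), choose $B=\lceil\Gamma(n\tau)\rceil$, which gives $Q(n\tau)\le2n^2b$. For (b), choose $h=n$ and $B=\lceil\Gamma(n\tau)/(\kappa n)\rceil$, which gives $Q(n\tau)\le2n$. In both cases (7) holds, and the upper bounds follow. ∎

## VI. Case studies

We evaluate the bounds analytically for two common kernels on $\mathcal Z=[0,1]^d$. Throughout this section $\epsilon$ is fixed, and constants may depend on it.

*Squared exponential kernel.* Truncate the Taylor expansion of the kernel's cross term at degree $j$. This places all features within squared distance $C2^{-j}$ of a subspace of dimension $O(j^d)$. Lemma V.1(b) then gives $\Gamma(N)\le C\log^d(2N)$ for $N\ge1$.

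With one bit per round, MuDGPR therefore achieves delay $O(D\operatorname{polylog}n)$ on every connected undirected graph. On every time-varying network it achieves delay $O(n^2b\operatorname{polylog}(nb))$. The memory and the per-round computation of distributed and fused GPR are polylogarithmic in $t$.

*Matérn kernel of smoothness $\nu$.* We use two classical facts about a regular grid of $r$ points [28], [29, Chapters 11 and 12]. The variance of $\eta(z)$ given the values on the grid is at most $Cr^{-2\nu/d}$. The least eigenvalue of the Gram matrix of the grid is at least $cr^{-2\nu/d}$.

Put $\vartheta\triangleq d/(2\nu+d)$ and take $r$ of order $N^\vartheta$. The first fact and Lemma V.1(b) bound $\Gamma(N)$ from above. The second, with weights $N/r$, bounds it from below. Thus
$$cN^\vartheta\le\Gamma(N)\le CN^\vartheta\qquad\text{for }N\ge1.$$
This determines the best possible delay for every bandwidth.

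**Corollary VI.1.** Consider the Matérn kernel in Model B, on a graph of diameter $D$ and maximum degree at most $\Delta$. For $B\ge1$, let $\tau^*$ be the least delay at which some algorithm satisfies (1). Put
$$\tau_0\triangleq D+\Big(\frac{n^d}{B^{2\nu+d}}\Big)^{1/(2\nu)}.$$
Then, with $c$ depending also on $\Delta$,
$$c\,\tau_0\le\tau^*\le C\,\tau_0\,(\log n)^{12/(1-\vartheta)}.$$

**Proof:** The second term of $\tau_0$ equals $(n^\vartheta/B)^{1/(1-\vartheta)}$.

For the upper bound, take $\kappa=1$, $h=2D$ and $\tau=\lceil x\tau_0\rceil$ with $x\ge1$. Then $Q(n\tau)\le Cx^\vartheta\tau_0$ and $\Psi\le C\log^{12}(xn)$. Hence (7) holds for $x=C(\log n)^{12/(1-\vartheta)}$.

For the lower bound, apply (13) with $\mathcal U=\mathcal V\setminus\{i\}$. This gives $2\tau B\Delta+3/2\ge c(n\tau)^\vartheta$. Since $\tau B\ge1$, we obtain $\tau\ge c(n^\vartheta/B)^{1/(1-\vartheta)}$.

Next take agents $i$ and $j$ at distance $D$. Let $j$ always sample $u_2$, and let all others sample $u_1$. In round $D-1$, nothing received by $i$ depends on the outputs of $j$. Its error at $u_2$ is therefore at least $v_2>0$. If $D-1>\tau$, then (1) forces $v_2\le2\sigma_{\max}^2/(D-1-\tau)$. In all cases $\tau\ge D-C$, and with $\tau\ge1$ this gives $\tau\ge cD$. ∎

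For example, take a planar field with $\nu=5/2$ on a bounded-degree expander with one-bit links. The optimal delay is $n^{2/5}$ up to logarithmic factors, although the network produces $n$ samples in each round.

## VII. Conclusion

MuDGPR lets every agent match delayed centralized GPR within a factor $1+\epsilon$, at all times and test points, without ever falling behind its own local predictor. One bit per round suffices for a constant delay. The maximum effective dimension governs the tradeoff between bits and delay. It remains open to find the sharp dependence on $n$ for time-varying directed graphs, to reduce the logarithmic factors, and to allow inputs chosen from past outputs.
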